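\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Nin}[1]{\mathcal{N}_{#1}^{in}}
\newcommand{\Nout}[1]{\mathcal{N}_{#1}^{out}}

\begin{document}

\title{A Short Privacy Proof for Average Consensus with Edge-based Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the privacy theorems of Xiong and Li for average consensus with edge-based perturbations on strongly connected, balanced graphs. Privacy means that the attacker's information does not determine the initial state. We describe a run by its messages and by its state at the end of the scrambling phase. These data can be chosen freely, and the initial states follow from them by a one-line formula, in discrete and continuous time alike. The formula shows that an honest-but-curious agent can recover another agent's initial state exactly when it is that agent's only neighbor. It also shows that an eavesdropper who reads every message, but does not know the scrambling gain, can recover an initial state exactly when the agent's total net inflow is zero. This event has probability zero if the law of the perturbations gives no mass to closed affine hyperplanes.
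\end{abstract}

\section{Introduction}
Average consensus lets a network compute the mean of its agents' initial states by local communication \cite{OM,OFM}. In the standard algorithms each agent begins by announcing its state, which is unacceptable when that state is confidential. Much work has therefore gone into hiding the initial states while keeping the limit exact.

One approach adds correlated noise \cite{Mo} or deterministic signals \cite{Kia} to the value that an agent broadcasts. Another sends a different value along each edge. Gupta, Katz and Chopra \cite{Gupta} do this on undirected graphs, and Gao and Wang \cite{Gao} on time-varying directed graphs. Both use modular arithmetic and obtain information-theoretic privacy for bounded inputs. Cheng et al.\ \cite{Cheng} randomize the weights of a push-sum algorithm and conceal a gain from eavesdroppers.

Xiong and Li \cite{XL} add real perturbations to the edges during an initial scrambling phase, in either discrete or continuous time. Their main result has two parts. A curious agent learns another agent's initial state if and only if it is the sole neighbor of that agent \cite[Theorems 2 and 5]{XL}. Under random perturbations, an eavesdropper who lacks the scrambling gain learns no initial state \cite[Theorems 3 and 6]{XL}. Each of these four theorems rests on its own lemma, which exhibits new initial states and perturbations and then verifies that the attacker observes no change. The verifications involve block decompositions of the Laplacian, solutions of coupled differential equations, and matrix exponentials. The later proof of the analogous \cite[Theorem 2]{Cheng} has the same pattern, with one list of modified weights for an in-neighbor and another for an out-neighbor.

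In this paper, we argue in the opposite direction. We first prescribe the messages and the state at the end of the scrambling phase, and then read off the initial states and perturbations. Once the messages are given, the agents' equations decouple, so every prescription is feasible and nothing is left to verify. To confuse a curious agent we change one message, and to confuse an eavesdropper we change the gain.

Several ingredients come from earlier work. Updates of the form ``received minus sent'' appear in \cite[Eq.~(1)]{Gupta}, \cite[Eqs.~(43)--(44)]{Gao} and \cite[Eqs.~(7)--(8)]{Cheng}. Handling the second phase by granting the attacker the whole scrambled state is an idea used in \cite{Gupta}. The two changes just mentioned are visible in the outcome of the computations of \cite{XL}, whose indistinguishability method follows Rezazadeh and Kia (see \cite{Kia}). The reconstruction formulas of \cite{XL} are the degree-one case of \eqref{key} below. What we add is the use of the messages and the scrambled state as free coordinates for a run.

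Compared with \cite{XL}, one lemma proved by a substitution replaces Lemmas 3--6. No matrix computation is needed, and neither the two time domains nor the two orientations of an edge require separate arguments. The proof uses no result of \cite{XL} and keeps its algorithms, information sets and notion of privacy. It also determines exactly which values each attacker is unable to rule out.

Section II fixes the setting. Section III recalls the algorithms and contains all the proofs. Section IV works through an example, and Section V concludes.

\section{Problem Formulation}
There are $N\geq 3$ agents, which form the nodes of a directed graph $\mathcal{G}=(\mathcal{V},\mathcal{E})$ without self-loops. An edge $(i,j)$ carries messages from $i$ to $j$, and we say that it is \emph{at} $i$ and at $j$. The in- and out-neighbors of $i$ form the sets $\Nin{i}$ and $\Nout{i}$. The following assumption is in force throughout.

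\begin{assumption}\label{ass}
$\mathcal{G}$ is strongly connected, and it is balanced in the sense that $|\Nin{i}|=|\Nout{i}|=:d_i$ for all $i$.
\end{assumption}

An attacker is either an honest-but-curious agent, which obeys the algorithm and records what it sees, or an external eavesdropper, which reads every edge. Both want to find the initial states $x_i(0)\in\R$.

Time runs over $\{0,1,2,\dots\}$ or over $[0,\infty)$. We write $Dx(t)$ for $x(t+1)-x(t)$ in the first case and for $\dot{x}(t)$ in the second. The next classical fact is needed only for convergence and plays no part in the privacy proofs.

\begin{lemma}[\cite{OM,OFM}]\label{classical}
Let $\kappa>0$, with $\kappa<1/\max_i d_i$ in discrete time. Under Assumption \ref{ass}, the rule
\begin{equation}\label{normal}
Dx_i=\kappa\sum_{j\in\Nin{i}}(x_j-x_i)
\end{equation}
drives every state to the average of the starting values.
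\end{lemma}

Our task is to decide which initial states the attackers can reconstruct when \eqref{normal} is preceded by the scrambling phase of \cite{XL}.

\section{Discrete- and Continuous-time Updating Rules and Privacy Analysis}
We state Algorithms 1 and 2 of \cite{XL} together. The scrambling phase occupies a set of times $I$, ends at time $T$, and uses perturbations $p=(p_{ij})_{(i,j)\in\mathcal{E}}$ from a space $\mathcal{P}$.
\begin{itemize}
\item In discrete time, $I=\{0\}$, $T=1$ and $\mathcal{P}=\R^{\mathcal{E}}$.
\item In continuous time, $I=[0,T]$ with $T>0$, and $\mathcal{P}=C(I,\R^{\mathcal{E}})$ with the supremum norm.
\end{itemize}
At times in $I$, the messages and states obey
\begin{equation}\label{scramble}
\begin{aligned}
y_{ij}&=x_i+p_{ij},\qquad (i,j)\in\mathcal{E},\\
Dx_i&=\gamma\Big[\sum_{j\in\Nin{i}}(y_{ji}-x_i)-\sum_{j\in\Nout{i}}p_{ij}\Big],
\end{aligned}
\end{equation}
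where $\gamma\neq 0$ is the scrambling gain. Afterwards the agents send their true states and follow \eqref{normal}, starting from the \emph{scrambled state} $z=x(T)$. In the notation of \cite{XL}, $p_{ij}$ is $p_i^{(j)}$, the pair $(\gamma,\kappa)$ is $(\epsilon_1,\epsilon_2)$ or $(c_1,c_2)$, and the continuous-time $T$ is $t_0$.

The graph, the rules, $T$ and $\kappa$ are fixed and known to all attackers. An \emph{implementation} is a choice of $\gamma\neq0$, $x(0)\in\R^N$ and $p\in\mathcal{P}$. It determines all states and messages. Privacy is understood as in \cite{XL}.

\begin{definition}\label{def}
Given an implementation and an attacker, the \emph{candidates} for $x_v(0)$ are the initial states of agent $v$ in all implementations that give this attacker the same information set. The attacker can \emph{reconstruct} $x_v(0)$ if there is only one candidate.
\end{definition}

For messages $y\in\mathcal{P}$, define the net inflow of agent $i$ by
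\begin{equation*}
f_i=\sum_{j\in\Nin{i}}y_{ji}-\sum_{j\in\Nout{i}}y_{ij}.
\end{equation*}
Its \emph{total net inflow} $F_i(y)$ is $f_i(0)$ in discrete time and $\int_0^T f_i(t)\,dt$ in continuous time. The whole analysis rests on the following lemma.

\begin{lemma}\label{free}
For any $\gamma\neq0$, $y\in\mathcal{P}$ and $z\in\R^N$, there is exactly one implementation with gain $\gamma$, messages $y$ and scrambled state $z$. It satisfies
\begin{equation}\label{key}
x_i(0)=z_i-\gamma F_i(y).
\end{equation}
On $I$, the state and the perturbations of agent $i$ depend only on $\gamma$, $z_i$ and the messages on the edges at $i$.
\end{lemma}

\begin{IEEEproof}
Substitute $p_{ij}=y_{ij}-x_i$ into the second line of \eqref{scramble}. The terms in $x_i$ cancel because $|\Nin{i}|=|\Nout{i}|$. Hence \eqref{scramble} is equivalent to
\begin{equation*}
Dx_i=\gamma f_i,\qquad p_{ij}=y_{ij}-x_i.
\end{equation*}
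Given $y$, the first equation has exactly one solution with $x_i(T)=z_i$. It is $x_i(0)=z_i-\gamma f_i(0)$ in discrete time and $x_i(t)=z_i-\gamma\int_t^T f_i(\tau)\,d\tau$ in continuous time. The second equation then defines $p\in\mathcal{P}$. These formulas give all the assertions.
\end{IEEEproof}

\begin{theorem}\label{average}
Under Assumption \ref{ass}, in either time domain, every state converges to $\frac1N\sum_i x_i(0)$.
\end{theorem}

\begin{IEEEproof}
Each message enters $\sum_i F_i(y)$ once with each sign, so \eqref{key} gives $\sum_i z_i=\sum_i x_i(0)$. Apply Lemma \ref{classical} from time $T$.
\end{IEEEproof}

\subsection{Privacy Against Internal Honest-but-curious Agents}
Besides the public data, the information set $\Phi_m$ of a curious agent $m$ contains $\gamma$, its whole trajectory $x_m$, its perturbations $p_{mj}$, and everything that it receives. The last item consists of $y_{jm}(t)$ for $t\in I$ and $x_j(t)$ for $t\notin I$, where $j\in\Nin{m}$. In particular, $m$ knows $z_j$ for each in-neighbor $j$. In continuous time it obtains this value as $\lim_{t\downarrow T}x_j(t)$.

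\begin{theorem}\label{internal}
Under Assumption \ref{ass}, consider any implementation in either time domain, and let $v\neq m$. Agent $m$ can reconstruct $x_v(0)$ if and only if
\begin{equation}\label{leaf}
d_v=1\quad\text{and}\quad (m,v),(v,m)\in\mathcal{E}.
\end{equation}
If \eqref{leaf} fails, every real number is a candidate.
\end{theorem}

\begin{IEEEproof}
Since $d_v\geq1$, condition \eqref{leaf} says precisely that every edge at $v$ is also at $m$. In that case $m$ knows $\gamma$, $z_v$, $y_{vm}$ and $y_{mv}=x_m+p_{mv}$, so it obtains $x_v(0)$ from \eqref{key}.

Otherwise, some edge is at $v$ but not at $m$. Add a constant $s$ to the message on this edge, and keep $\gamma$, $z$ and all other messages. By Lemma \ref{free}, this defines an implementation in which the state, perturbations and received messages of $m$ are unchanged on $I$. Everything later is determined by $z$, so $\Phi_m$ is unchanged. By \eqref{key}, $x_v(0)$ has moved by $\pm\gamma Ts$, which ranges over $\R$.
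\end{IEEEproof}

\begin{remark}
Theorem \ref{internal} contains Theorems 2 and 5 of \cite{XL}. Since $z$ is kept, the alternative implementations also have the same consensus value. The same proof applies to a coalition $M\not\ni v$ that pools its information. If all neighbors of $v$ lie in $M$, the coalition knows the right side of \eqref{key} for $i=v$. If not, some edge at $v$ avoids $M$, and every real number is a candidate. This neighbor condition also appears, for other algorithms, in \cite{Gao,Cheng}.
\end{remark}

\subsection{Privacy Against External Eavesdroppers}
Besides the public data, the information set $\Theta$ of an eavesdropper contains all messages $y_{ij}(t)$ for $t\in I$ and all states $x_i(t)$ for $t\notin I$. It does not contain $\gamma$. By a \emph{hyperplane} we mean the zero set of a nonconstant continuous affine function $\mathcal{P}\to\R$.

\begin{theorem}\label{external}
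Under Assumption \ref{ass}, the following hold for the eavesdropper in either time domain.
\begin{enumerate}
\item[i)] If $F_v(y)\neq0$, the candidates for $x_v(0)$ are all real numbers except $z_v$. If $F_v(y)=0$, the only candidate is $z_v$.
\item[ii)] Fix $\gamma$ and $x(0)$. The perturbations that lead to $F_v(y)=0$ form a hyperplane $H_v$. Hence, if $p$ is drawn from a law that gives every hyperplane probability zero, then almost surely no agent's initial state can be reconstructed.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
i) The set $\Theta$ and the pair $(y,z)$ determine each other. By Lemma \ref{free}, this pair occurs with every gain $\hat\gamma\neq0$, so the candidates are exactly the numbers $z_v-\hat\gamma F_v(y)$ with $\hat\gamma\neq0$.

ii) The rule \eqref{scramble} is a constant-coefficient linear system with input $p$. Thus $F_v(y)=(x_v(T)-x_v(0))/\gamma$ is a continuous affine function of $p$. Every $y\in\mathcal{P}$ can arise from the given $x(0)$: take $z_i=x_i(0)+\gamma F_i(y)$ in Lemma \ref{free}. As there is an edge at $v$, the function is therefore nonconstant, and its zero set is a hyperplane. Under the stated law, $p$ almost surely avoids all $N$ sets $H_v$, and i) applies.
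\end{IEEEproof}

\begin{remark}
Theorems 3 and 6 of \cite{XL} take the perturbations to be random without naming a law. Their proofs treat as null the events that certain numbers $\eta_v$ and $\xi_v$ vanish. Both numbers equal $-F_v(y)$, so these events are our sets $H_v$. By Theorem \ref{external}, privacy of all agents holds almost surely \emph{if and only if} each $H_v$ is null. We thus cover every law for which the statements of \cite{XL} are true. Some condition is necessary: with equal initial states and $p=0$, every $F_v(y)$ vanishes.
\end{remark}

\begin{remark}
Hyperplanes are null in discrete time if the $p_{ij}$ are independent and have no atoms. In continuous time one can take $p_{ij}(t)=\sum_{n\geq0}\zeta_{ijn}t^n/n!$ with independent standard normal $\zeta_{ijn}$. In both cases a nonconstant continuous affine function has a nonzero coefficient on one of the independent variables, in the second case because polynomials are dense. Given the other variables, it vanishes for only one value of that variable.
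\end{remark}

\begin{remark}
Definition \ref{def} is weaker than the distributional privacy of \cite{Gupta,Gao}, and \eqref{key} shows one of its limits. The eavesdropper confines the whole vector $x(0)$ to a line. If it learns from elsewhere a single $x_v(0)$ with $F_v(y)\neq0$, it can compute $\gamma$ and then every initial state.
\end{remark}

\section{Numerical Example}
Take discrete time and four agents, with the edges ordered as $(1,2),(2,3),(3,1),(3,4),(4,3)$. Let agent 3 be curious. Implementation A in Table \ref{tab} produces
\begin{gather*}
y=(2,5,4,-1,1),\qquad z=(9,0,4,-5),\\
F(y)=(2,-3,3,-2).
\end{gather*}
Agent 4 satisfies \eqref{leaf}, and agent 3 finds $x_4(0)=-5-(-2)=-3$.

\begin{table}[htb]
\centering
\caption{Three implementations with the same scrambled state}
\label{tab}
\begin{tabular}{cccc}
\hline
 & $\gamma$ & $x(0)$ & $p$\\
\hline
A & $1$ & $(7,3,1,-3)$ & $(-5,2,3,-2,4)$\\
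B & $1$ & $(17,-7,1,-3)$ & $(-5,12,3,-2,4)$\\
C & $3$ & $(3,9,-5,1)$ & $(-1,-4,9,4,0)$\\
\hline
\end{tabular}
\end{table}

The other two rows come from Lemma \ref{free}. Row B results from adding $10$ to $y_{12}$. Agent 3 cannot tell it from A, although agents 1 and 2 start elsewhere. Row C results from changing the gain to $3$. The eavesdropper cannot tell it from A, although all four initial states differ. In each case the states converge to $2$.

\section{Conclusions}
On a strongly connected, balanced graph, a run of either algorithm of Xiong and Li is freely specified by its nonzero gain, its messages and its scrambled state. Their privacy theorems then reduce to asking which terms of $x_v(0)=z_v-\gamma F_v(y)$ the attacker knows. A curious agent lacks $F_v(y)$ unless it is the only neighbor of $v$. An eavesdropper lacks $\gamma$, which matters unless $F_v(y)=0$.

\end{document}
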